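# FedDS: A Dual-Search Algorithm for Federated Stochastic Multi-Level Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-level compositional minimax problems often pair a large model with a small dual variable. Under the nonconvex–PL condition, the best known guarantees are $O(\kappa^{3/2}/N\epsilon^3)$ samples per worker and $O(\kappa/\epsilon^2)$ communication rounds. We show that the condition number $\kappa$ disappears from both leading terms when the dual dimension $q$ is small, whatever the primal dimension. Our algorithm, FedDS, finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-2})$ rounds. With shared inner maps it uses $\tilde O(q(\epsilon^{-3}+\kappa^2\epsilon^{-2})/N)$ samples per worker, which we prove optimal up to logarithms for fixed $q$. FedDS evaluates each sample at very many points. For objectives of the form used in deep AUC maximization, we give a polynomial-time variant with the same sample complexity and at most four evaluations per sample.

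## 1. Introduction

Multi-level compositional minimax problems arise in deep AUC maximization and in risk-averse portfolio selection. For their federated version, Zhang, Souvenir & Gao (2026) proposed LS²MC-GDA. Under the nonconvex–PL (NC–PL) condition, their main theorem gives an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point with $O(\kappa^{3/2}/N\epsilon^3)$ samples on each of $N$ workers and $O(\kappa/\epsilon^2)$ rounds.

This sample bound may look final, since Zhang, Wu & Yang (2026) proved an $\Omega(\kappa^{3/2}\epsilon^{-3})$ lower bound without composition. However, their hard instance has a dual dimension that grows with $1/\epsilon$. In AUC maximization the dual variable is a single number, while $\kappa$ grows with the class imbalance.

A small dual dimension is not easy to exploit. The maximizer changes as the model moves, and locating it well enough to choose one descent direction can already cost $\kappa/\epsilon^2$ samples. We therefore ask:

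**When only the dual variable is low-dimensional, must the condition number multiply the cost of training the model?**

It need not. We try dual values instead of estimating them, and measure the dual gradient precisely only at the end. Our contributions are the following (see Table 1).

- Under the assumptions of LS²MC-GDA, read as in Section 3.1, FedDS reaches an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point with $\tilde O(q(\epsilon^{-3}+\kappa\epsilon^{-5/2})/N)$ samples per worker and $\tilde O(\epsilon^{-2})$ rounds. Up to logarithms, this saves a factor $\min\{\kappa^{3/2},\sqrt{\kappa/\epsilon}\}/q$ in samples and a factor $\kappa$ in rounds.
- For $\epsilon$-stationarity and fixed $q$, we determine the total sample complexity: it is $\tilde\Theta(\epsilon^{-3}+\kappa^2\epsilon^{-2})$.
- For AUC-type objectives, Ratchet-FedDS removes $\kappa$ from the leading term even when every gradient evaluation is counted.

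## 2. Related Work

**Multi-Level Compositional Optimization.** Zhang & Xiao (2021) obtained $O(\epsilon^{-3})$ samples for multi-level minimization by applying SARAH/SPIDER estimators (Nguyen et al., 2017; Fang et al., 2018) at every level. Zhang & Xiao (2022) combined these estimators with prox-linear steps. For the minimax problem, Zhang et al. (2024) gave the first federated method, and Zhang & Gao (2025) obtained $O(\kappa^{3/2}\epsilon^{-3})$ on one machine.

**Federated Minimax Optimization and Lower Bounds.** Wu et al. (2023) used variance reduction and Shen et al. (2024) used smoothing. Arjevani et al. (2023) proved the $\Omega(\epsilon^{-3})$ bound for minimization under mean-squared smoothness. Their model counts samples and lets each be evaluated at any finite batch of points, and we use the same model. The proof of Zhang, Wu & Yang (2026) bounds this count for zero-respecting algorithms, and they ask whether it persists in low dimension. Our results show that, for this count, it does not persist for general algorithms once the dual alone is low-dimensional. Pan & Li (2026) proved that NC–PL problems need $\Omega(\kappa/\epsilon^2)$ deterministic queries in high dimension. The low-dimensional methods of Bubeck & Mikulincer (2020) require all variables to be low-dimensional.

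*Table 1.* Samples per worker and rounds, omitting constants and logarithms. "Pair" means $(\epsilon,\epsilon/\sqrt\kappa)$-stationarity and "primal" means $\epsilon$-stationarity. Our rows assume $\nu=N$ (Section 3.1).

| Algorithm | Setting | Target | Samples | Rounds |
|---|---|---|---|---|
| FedSGDA-M (Wu et al., 2023) | NC–PL, no composition | primal | $\kappa^3/N\epsilon^3$ | $\kappa^2/\epsilon^2$ |
| LocalSMCGDAM (Zhang et al., 2024) | strongly concave | primal | $\kappa^4/N\epsilon^4$ | $\kappa^3/\epsilon^3$ |
| LS²MC-GDA | NC–PL | both | $\kappa^{3/2}/N\epsilon^3$ | $\kappa/\epsilon^2$ |
| FedDS† (Theorem 3.5) | NC–PL | pair | $q(\epsilon^{-3}+\kappa\epsilon^{-5/2})/N$ | $\epsilon^{-2}$ |
| FedDS† (Corollary 3.6) | NC–PL | primal | $q(\epsilon^{-3}+\kappa^2\epsilon^{-2})/N$ | $\epsilon^{-2}$ |
| Ratchet-FedDS (Theorem 3.8) | AUC form | pair | $(\epsilon^{-3}+\kappa\epsilon^{-2})/N$ | $\epsilon^{-2}+\sqrt\kappa/\epsilon$ |

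† Computation and message sizes are superpolynomial.

## 3. Federated Compositional Minimax Optimization with a Small Dual Variable

### 3.1. Problem Setup

We consider
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^q}F(x,y):=\frac1N\sum_{n=1}^N f^{(n)}\Big(\frac1N\sum_{n'=1}^NG^{(n')}(x),\,y\Big),\qquad G^{(n)}=g^{(n,K)}\circ\cdots\circ g^{(n,1)}.$$
Worker $n$ draws independent unbiased samples $g^{(n,k)}(\cdot;\xi)$ and $f^{(n)}(u,y;\zeta)$.

**Assumption 3.1. [Lipschitz Smooth]** Each sample $g^{(n,k)}(\cdot;\xi)$ is $L$-Lipschitz and has an $L$-Lipschitz Jacobian. Each sample $f^{(n)}(\cdot,\cdot;\zeta)$ has an $L$-Lipschitz gradient and is $L$-Lipschitz in $u$. Here $L\ge1$.

**Assumption 3.2. [Bounded Variance]** The samples of $g^{(n,k)}$, $\nabla g^{(n,k)}$ and $\nabla f^{(n)}$ have variance at most $L^2$.

**Assumption 3.3. [PL Condition]** The maximum $\Phi(x)=\max_yF(x,y)$ is attained, and $\|\nabla_yF(x,y)\|^2\ge2\mu(\Phi(x)-F(x,y))$. The initial gaps $\Phi(x_0)-\inf\Phi$ and $\Phi(x_0)-F(x_0,y_0)$ are at most $\Delta$.

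These are the assumptions of LS²MC-GDA, with three clarifications.

- We state the variance bound on inner values, which its proof also uses.
- We measure Jacobian smoothness and variance in the Frobenius norm.
- We do not require $f$ to be Lipschitz in $y$. Together with PL, that would make $F(x,\cdot)$ bounded. It would then have nearly critical points near its infimum, and PL would force it to be constant.

We treat $K,L,\Delta$ as constants and take $\epsilon\le1/2$. After dividing $f$ by a constant, $F$ is $1$-smooth and $1$-Lipschitz in $x$, and $\kappa=1/\mu\ge1$. The notation $\tilde O$ hides powers of $\log(qN\kappa/\epsilon\beta)$, where $\beta$ is the failure probability. Nothing depends on $p$.

**Definition 3.4. [Stationarity Measures]** A pair is $(\epsilon,\delta)$-stationary if $\|\nabla_xF\|\le\epsilon$ and $\|\nabla_yF\|\le\delta$. A point is $\epsilon$-stationary if $\|\nabla\Phi\|\le\epsilon$.

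Under PL, $y$ lies within $\kappa\|\nabla_yF(x,y)\|$ of a maximizer (Karimi et al., 2016). Also $\nabla\Phi(x)=\nabla_xF(x,y^*)$ for every maximizer $y^*$ (Nouiehed et al., 2019). Hence
$$\|\nabla\Phi(x)\|\le\|\nabla_xF(x,y)\|+\kappa\|\nabla_yF(x,y)\|.\tag{1}$$

We call the inner maps *shared* if $K=1$ or the expectations $g^{(n,k)}$ do not depend on $n$. The speedup factor is $\nu=\min\{N,1/\epsilon\}$ in this case and $\nu=1$ otherwise. The outer functions may always differ across workers.

### 3.2. Revisiting LS²MC-GDA: Limitations and Motivations

Informally, the factor $\kappa^{3/2}$ has two sources. The dual gradient is kept accurate to $\epsilon/\sqrt\kappa$, which costs a factor $\kappa$. This accuracy is maintained along a dual path that can be $\sqrt\kappa$ times longer than the primal one.

Our starting point is that, for fixed $y$, the difference $F(x',y)-F(x,y)$ is determined by primal gradients. Two models that have the same near-maximizer can therefore be compared without precise dual information.

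The guarantee of LS²MC-GDA also needs an unstated restriction on heterogeneity. Take $N=2$, no noise, $G^{(1)}(x)=2x$, $G^{(2)}=0$, $f^{(1)}=0$ and $f^{(2)}(u,y)=2\sin u$. Both local chain-rule gradients vanish, so the method started at the origin never moves, although $F=\sin x$. Our theorems cover arbitrary heterogeneity, which affects only $\nu$.

### 3.3. FedDS

Let $\mathcal Y\subset\mathbb R^q$ be a finite grid. A *table* at $x$ supplies estimates $v(y)$ of $\nabla_xF(x,y)$ and $w(y)$ of $\nabla_yF(x,y)$. It has *accuracy* $\rho$ if both errors are at most $\rho$ for all $y\in\mathcal Y$. A table is either built *fresh* or *transferred* from another point using sample differences. Appendix A gives both constructions.

Choose $m\in[1,\kappa]$. Let $H$ be the least positive integer with $2^H>128H\Delta/\epsilon^2$, and set
$$r=\frac{\epsilon}{32H},\qquad \rho=r\sqrt{\frac m\kappa},\qquad s(y)=-\frac{r\,v(y)}{\max\{\|v(y)\|,\epsilon\}}.$$
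Appendix B specifies $\mathcal Y$ and the batch sizes.

**Algorithm 1: FedDS**

The procedure $\mathrm{Explore}(j,x)$ takes a point with its table. It returns endpoints $x'$, each with a table and a *record* $D_{x'}(y)$ that estimates $F(x',y)-F(x,y)$.

1. If $j=0$, create $x'=x+s(y)$ for every $y\in\mathcal Y$, with record $D_{x'}(\cdot)=\langle v(\cdot),x'-x\rangle$.
2. If $j\ge1$, call $\mathrm{Explore}(j-1,x)$. Then call $\mathrm{Explore}(j-1,\cdot)$ from all its endpoints in lockstep, with shared samples. Collect the endpoints of these second calls, adding the records of the two halves.
3. If $j\ge1$ and $2^j\ge m$, prune. For each $y\in\mathcal Y$, consider the endpoints with $\|w(y)\|\le2\rho$ and keep one with the smallest $D_{x'}(y)$. Discard endpoints that are kept for no $y$.
4. Give each remaining endpoint a new table, transferred from $x$ if $2^jr\le1$ and fresh otherwise.

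The main routine builds a fresh table at $x_0$ and runs $\mathrm{Explore}(H,x_0)$. It then builds fresh tables of accuracy $\epsilon/\sqrt\kappa$ at all points ever created in Step 1. It returns the pair $(x,y)$ with the smallest score $\|v(y)\|+\sqrt\kappa\|w(y)\|$.

Keeping one survivor per label is the idea of Viterbi's algorithm. The dyadic schedule of differences follows nested and tree-based variance reduction (Zhou et al., 2018; Arora et al., 2023).

**Theorem 3.5.** *Under Assumptions 3.1–3.3, Algorithm 1, run with $\epsilon/6$ in place of $\epsilon$, returns an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary pair with probability at least $1-\beta$. It uses $O(\epsilon^{-2}\log(1/\epsilon))$ rounds and*
$$\tilde O\Big(\frac{q\kappa}{\nu}\Big(\frac1{m\epsilon^3}+\frac m{\epsilon^2}\Big)\Big)$$
*samples per worker. Each sample is evaluated at $\exp(\tilde O(qm))$ points. For $m=\min\{\kappa,\epsilon^{-1/2}\}$, the sample bound is $\tilde O(q(\epsilon^{-3}+\kappa\epsilon^{-5/2})/\nu)$.*

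The output always lies in a polynomially bounded region. A polynomially small $\beta$ therefore gives $\mathbb E[\|\nabla_xF\|^2+\kappa\|\nabla_yF\|^2]=O(\epsilon^2)$, the criterion used for LS²MC-GDA.

**Corollary 3.6.** *Under Assumptions 3.1–3.3, an $\epsilon$-stationary point can be found with probability at least $1-\beta$, using $\tilde O(q(\epsilon^{-3}+\kappa^2\epsilon^{-2})/\nu)$ samples per worker and $\tilde O(\epsilon^{-2})$ rounds.*

**Technical Challenges.**

1. The function $\Phi$ is only $O(\kappa)$-smooth, so an ordinary gradient step of length $r$ may increase it. We step along the gradient given by the maximizer *at the destination*. Brouwer's theorem provides such a step without concavity.
2. The number of sequences of dual guesses is exponential in $\epsilon^{-2}$, too large for a union bound. Pruning reduces it, but each comparison errs in proportion to the length of the paths compared. We compare paths of length $2^j$ only once every $2^j$ steps.

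**Proof Sketch.** Lemma B.2 shows that some guess either yields a stationary pair or decreases $\Phi$. Lemma B.3 shows that each pruning level loses an $O(1/H)$ fraction of this decrease. Since $\Phi$ is bounded below, a stationary pair is visited, and the final scoring finds one. The complete proof is in Appendix B.

### 3.4. Ratchet Variant

For the main application of LS²MC-GDA, the search can be reduced to a single path.

**Assumption 3.7. [AUC Form]** We have $q=1$ and $F(x,y)=A(x)+yB(x)-R(y)$, where $R$ is known and $\mu$-strongly convex. All maximizers lie in $[-1,1]$. Assumptions 3.1–3.2 are needed only for $|y|\le1$.

The square-loss AUC objective (Ying et al., 2016) with scores in $[0,1]$ has this form. There $R(y)=\pi(1-\pi)y^2$, where $\pi$ is the fraction of positive examples.

Normalize so that $A$ and $B$ are $1$-smooth. Let $\varphi(z)=\max_{|y|\le1}\{yz-R(y)\}$ and $I=[R'(-1),R'(1)]$, so that $\Phi=A+\varphi(B)$. Given $\delta\le\epsilon$, set
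$$r=\min\{\epsilon,\sqrt\delta\}/12,\qquad\tau=\lceil5\delta/r^2\rceil.$$
Let $T$ be the least multiple of $\tau$ exceeding $(\Delta+3|I|)/r^2$.

**Algorithm 2: Ratchet-FedDS**

1. Set $z_0=R'(-1)$. For $t=0,\dots,T-1$:
   - Obtain estimates $P_t$ and $Q_t$ within $r$ of $\nabla A(x_t)$ and $\nabla B(x_t)$.
   - Compute the prox-linear step $s_t\in\arg\min_{\|s\|\le r}\{\langle P_t,s\rangle+\varphi(z_t+\langle Q_t,s\rangle)\}$, and put $y_t=\varphi'(z_t+\langle Q_t,s_t\rangle)$.
   - If $\|P_t+y_tQ_t\|>\epsilon$, **move**: $x_{t+1}=x_t+s_t$ and $z_{t+1}=z_t+\langle Q_t,s_t\rangle-2r^2$.
   - Otherwise **raise**: $x_{t+1}=x_t$ and $z_{t+1}=z_t+r^2$.
2. Bisect over the times $\{0,\tau,\dots,T\}$ until the two ends are adjacent. At each tested time, estimate $B(x_t)-z_t$ within $\delta$. Keep the later half if the estimate is nonnegative, and the earlier half otherwise.
3. Return $(x_t+s_t,y_t)$ for any raise step $t$ in the final window.

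The scalar $z_t$ stands in for $B(x_t)$, and no value of $B$ is used in Step 1. Subtracting $2r^2$ at each move ensures that $z_t$ can overtake $B(x_t)$ only at a raise, when the primal gradient is small.

**Theorem 3.8.** *Under Assumptions 3.1–3.3 and 3.7, Algorithm 2 returns a $(2\epsilon,8\delta)$-stationary pair with probability at least $1-\beta$. It uses $O(\epsilon^{-2}+\delta^{-1})$ rounds and $\tilde O((\epsilon^{-3}+\delta^{-2})/\nu)$ samples per worker, where $\tilde O$ also hides powers of $\log(1/\delta)$. Each sample is evaluated at no more than four points.*

*Remark* 3.9. The choice $\delta=\epsilon/\sqrt\kappa$ gives the last row of Table 1. By (1), the choice $\delta=\epsilon/\kappa$ gives $O(\epsilon)$-stationarity with the sample bound of Corollary 3.6.

## 4. Optimality

Consider any randomized algorithm that evaluates each new sample at a batch of points chosen beforehand. The batch size may be any number independent of $p$. Both of our algorithms are of this kind.

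**Theorem 4.1.** *Let $q=1$, let $L$ exceed an absolute constant, and let $\epsilon$ be smaller than a constant. Even with identical workers, success with probability $2/3$ requires the following total numbers of samples:*

1. *$\Omega(\epsilon^{-3}+\kappa^2\epsilon^{-2})$ for $\epsilon$-stationarity under Assumptions 3.1–3.3;*
2. *$\Omega(\epsilon^{-3}+\delta^{-2})$ for $(\epsilon,\delta)$-stationarity in the setting of Theorem 3.8.*

The term $\epsilon^{-3}$ is the familiar rate for minimization. We prove it in Appendix D because Assumption 3.1 is stronger than the mean-squared smoothness used by Arjevani et al. (2023).

*Remark* 4.2. When $\nu=N$, the sample bounds of Theorem 3.8 and, for fixed $q$, of Corollary 3.6 are optimal up to logarithms.

## 5. Conclusion

With a low-dimensional dual variable, conditioning adds to the sample complexity of federated compositional minimax optimization instead of multiplying it. For general NC–PL objectives our gain is in samples and rounds, at a large cost in computation and message size. For AUC-type objectives it also holds for gradient evaluations, although Jacobian matrices are communicated. We have not shown that the factor $q$ or the term $\kappa\epsilon^{-5/2}$ is necessary, and an efficient algorithm for the general case remains open.

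## A. Notations and Gradient Tables

We use two standard facts in Hilbert space.

- **Bounded averages** (Pinelis, 1994). The average of $b$ independent centered vectors of norm at most $c$ has norm above $e$ with probability at most $2\exp(-be^2/2c^2)$.
- **Median of means** (Hsu & Sabato, 2016, after Nemirovski and Yudin). Suppose each of $k$ independent estimates is within $e/3$ of a target with probability at least $2/3$. Then the estimate with the smallest median distance to the others is within $e$ with probability $1-\exp(-\Omega(k))$.

Suppose first that the inner maps are shared. Let $g_k$ and $f$ be the averages over workers, so that $F(x,y)=f(g_K\circ\cdots\circ g_1(x),y)$. A table at $x$ consists of $h_0=x$ and estimates
$$h_k\approx g_k(h_{k-1}),\quad J_k\approx\nabla g_k(h_{k-1}),\quad a(y)\approx\nabla_uf(h_K,y),\quad w(y)\approx\nabla_yf(h_K,y).$$
Its *error* is the largest of these discrepancies over $k\le K$ and $y\in\mathcal Y$. We set $v(y)=J_1^\top\cdots J_K^\top a(y)$.

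Tables are built level by level. Each level uses a new batch, drawn equally from all workers.

- A **fresh** build estimates $a$ by an average and the other entries by median of means.
- A **transfer** to $x'$ adds to each entry the average difference of the same samples at the new and old inputs. For example, $h_k'=h_k+\mathrm{avg}[g_k(h'_{k-1};\xi)-g_k(h_{k-1};\xi)]$.

These formulas define $a$ and $v$ on all of $\mathbb R^q$, although they are evaluated only on $\mathcal Y$. If the inner maps are not shared, each worker builds its own $h_k$ and $J_k$. The values $h_K$ and the products $J_K\cdots J_1$ are then averaged over workers.

**Lemma A.1.** *Let $e\le\epsilon$. Build $Z$ tables with shared batches at previously determined points, and put $\Lambda=\log(2ZN|\mathcal Y|/\beta')$. With probability at least $1-\beta'$ and in $O(1)$ rounds:*

1. *a fresh build achieves error $e$ with $O(\Lambda/\nu e^2)$ samples per worker;*
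2. *a transfer over distances at most $d$ adds at most $e$ to the error, with $O(1+\Lambda d^2/\nu e^2)$ samples per worker.*

*Moreover, there is a constant $C\ge1$ such that a table with error $e\le1$ has accuracy $Ce$. If this table results from at most $i$ successive builds, then $v$ is $Ci$-Lipschitz.*

*Proof.* Condition on the inputs of the current level.

For (1), the samples of $\nabla_uf$ are bounded by $L$, so the first fact applies to $a$. For the other entries, a group of $\lceil27L^2/\nu e^2\rceil$ samples per worker has variance at most $e^2/27$. Apply Chebyshev's inequality, and then the second fact with $O(\Lambda)$ groups.

For (2), induction gives $\|h_k'-h_k\|\le L^kd$ surely. Every sampled difference thus has norm $O(d)$, and the first fact applies. In both cases, take a union bound over all entries.

If the error is $e\le1$, induction gives $\|h_k-g_k\circ\cdots\circ g_1(x)\|=O(e)$. By smoothness, $J_k$, $a(y)$ and $w(y)$ are within $O(e)$ of their values along the true chain. The factors of $v$ have operator norm at most $L+1$, so replacing them one at a time gives accuracy $O(e)$. Finally, each build adds at most $2L$ to the Lipschitz constant of $a$.

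For unshared maps, apply the same argument to each worker's chain. ∎

## B. Appendix: FedDS

### B.1. Useful Lemmas

**Lemma B.1.** *There is a continuous map $Y$ with $Y(x)\in\arg\max_yF(x,y)$ and*
$$\|Y(x)-y_0\|\le2\kappa\sqrt{2\Delta+4\|x-x_0\|}.$$

*Proof.* Iterate $y_{i+1}=y_i+\nabla_yF(x,y_i)$ and put $\Gamma_i=\Phi(x)-F(x,y_i)$. Smoothness and PL give
$$\Gamma_{i+1}\le\Gamma_i-\tfrac12\|y_{i+1}-y_i\|^2\le(1-\mu)\Gamma_i.$$
Hence $\|y_{i+1}-y_i\|\le(1-\mu/2)^i\sqrt{2\Gamma_0}$. Both $F$ and $\Phi$ are $1$-Lipschitz in $x$, so $\Gamma_0\le\Delta+2\|x-x_0\|$. The continuous maps $x\mapsto y_i$ therefore converge locally uniformly, and their limit is a maximizer. Summing the geometric series gives the bound. ∎

Let $\mathcal B$ be the ball about $y_0$ of radius $2\kappa\sqrt{2\Delta+4(2^Hr+1)}$. It contains $Y(x)$ whenever $\|x-x_0\|\le2^Hr+1$. Set $\iota=r/2\kappa\le\rho$, and let $\mathcal Y$ be a minimal net of $\mathcal B$ with mesh $\iota/(C(H+2))$. Then $M:=|\mathcal Y|$ satisfies $\log M=O(q\log(\kappa/\epsilon))$.

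The initial table and every build in Explore use Lemma A.1 with $e=\rho/(C(H+2))$ and $\beta'=\beta/2^{H+2}$. The input table of a level-$j$ call results from at most $H-j+1$ successive builds, and its output tables from at most one more.

We work on the event that all builds succeed, including the final scoring. It has probability at least $1-\beta$. On this event, every table in Explore has accuracy $\rho$, and its $v$ is $C(H+2)$-Lipschitz. In particular, for $\|s\|\le r$ and $y\in\mathcal Y$,
$$|F(x+s,y)-F(x,y)-\langle v(y),s\rangle|\le r\rho+\tfrac12r^2\le\tfrac32r^2.\tag{2}$$

Call a pair a *solution* if $\|\nabla_xF\|+\sqrt\kappa\|\nabla_yF\|\le2\epsilon$.

**Lemma B.2.** *In every call $\mathrm{Explore}(0,x)$, there is $y\in\mathcal Y$ such that $x'=x+s(y)$ satisfies one of the following: $(x',y)$ is a solution, or $\Phi(x')\le\Phi(x)-r\epsilon/2$.*

*Proof.* The map $\tilde x\mapsto x+s(Y(\tilde x))$ is continuous and sends the closed ball of radius $r$ about $x$ into itself. By Brouwer's theorem it has a fixed point $\bar x$.

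Let $y$ be a grid point nearest to $\bar y=Y(\bar x)$. Then $\|y-\bar y\|\le\iota$, and
$$\|x'-\bar x\|=\|s(y)-s(\bar y)\|\le\|v(y)-v(\bar y)\|\le\iota.$$
Since $\nabla_yF(\bar x,\bar y)=0$, we get $\|\nabla_yF(x',y)\|\le2\iota=r/\kappa$.

If $\|v(y)\|\le\epsilon$, then $\|\nabla_xF(x',y)\|\le\epsilon+\rho+r$, so $(x',y)$ is a solution. Otherwise $\langle v(y),s(y)\rangle\le-r\epsilon$. Then PL and (2) give
$$\Phi(x')\le F(x',y)+\tfrac12r^2\le F(x,y)-r\epsilon+2r^2\le\Phi(x)-r\epsilon/2.\qquad∎$$

**Lemma B.3.** *Pruning at level $j$ increases the smallest value of $\Phi$ among the endpoints by at most $8\cdot2^jr^2$.*

*Proof.* Let $x'$ be any endpoint, and let $y$ be a grid point nearest to $Y(x')$. The table of $x'$ has $\|w(y)\|\le\rho+\iota\le2\rho$. So some endpoint $x''$ is kept for $y$, and $D_{x''}(y)\le D_{x'}(y)$.

Both records sum $2^j$ steps from the same starting point. By (2),
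$$F(x'',y)\le F(x',y)+3\cdot2^jr^2.$$
Also $\|\nabla_yF(x'',y)\|\le3\rho$. By PL,
$$\Phi(x'')-F(x'',y)\le\tfrac92\kappa\rho^2=\tfrac92mr^2\le\tfrac92\,2^jr^2.$$
Add the two inequalities and use $F(x',y)\le\Phi(x')$. ∎

### B.2. Proof of Theorem 3.5

**Step I. A solution is visited.** Suppose that no point created in Step 1 forms a solution with a grid point. We claim that every call $\mathrm{Explore}(j,x)$ returns an endpoint with
$$\Phi(x')\le\Phi(x)-2^jr(\epsilon/2-8jr).$$
For $j=0$ this is Lemma B.2. For $j\ge1$, apply the claim to the first subcall, and then to the second subcall started from the resulting endpoint. Lemma B.3 accounts for the pruning.

At $j=H$ the decrease is $2^Hr\epsilon/4>\Delta$, a contradiction. Thus a solution is among the scored pairs. Each score is within $2\epsilon$ of its true value, so the output satisfies $\|\nabla_xF\|+\sqrt\kappa\|\nabla_yF\|\le6\epsilon$.

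**Step II. The number of simultaneous tables.** A level-$i$ call returns at most $Z_i$ endpoints, where $Z_i=M$ if $2^i\ge m$ and $Z_i=M^{2^i}$ otherwise. At most $\prod_{i=j}^{H-1}Z_i$ calls of level $j$ run in lockstep. The number $Z$ of tables that they build together therefore satisfies
$$\log Z\le\begin{cases}(H+1)\log M=\tilde O(q),&2^j\ge m,\\(H+3m)\log M=\tilde O(qm),&2^j<m.\end{cases}$$
Each sample is evaluated at no more than $2ZM$ points.

**Step III. Samples and rounds.** Level $j$ performs $2^{H-j}$ builds in sequence. The total number of rounds is thus $O(2^H)=O(\epsilon^{-2}\log(1/\epsilon))$.

By Lemma A.1, one build at level $j$ costs $\tilde O(1+\min\{4^jr^2,1\}\log(2ZM)/\nu\rho^2)$ samples per worker. We have
$$\sum_j2^{-j}\min\{4^jr^2,1\}=O(r),\qquad\sum_{2^j<m}2^jr^2\le2mr^2.$$
The cost of Explore is therefore
$$\tilde O\Big(2^H\Big[1+\frac{q(r+m^2r^2)}{\nu\rho^2}\Big]\Big)=\tilde O\Big(\frac1{\epsilon^2}+\frac{q\kappa}{\nu}\Big(\frac1{m\epsilon^3}+\frac m{\epsilon^2}\Big)\Big).$$
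The first term is absorbed because $\nu\le1/\epsilon$ and $m\le\kappa$. The final scoring involves at most $2^HM^{H+3m}$ points, so it costs $\tilde O(qm\kappa/\nu\epsilon^2)$. ∎

### B.3. Proof of Corollary 3.6

Apply Theorem 3.5 with $m=\kappa$ to obtain $(\hat x,\hat y)$. By PL, $\Phi(\hat x)-F(\hat x,\hat y)\le\epsilon^2/2$.

Brouwer's theorem on the unit ball about $\hat x$ gives a point $\bar x=\hat x-\frac12\nabla_xF(\bar x,\bar y)$ with $\bar y=Y(\bar x)$. Put $d=\|\bar x-\hat x\|$. Smoothness gives
$$\Phi(\hat x)\ge F(\hat x,\bar y)\ge\Phi(\bar x)+\tfrac32d^2,\qquad\Phi(\bar x)\ge F(\bar x,\hat y)\ge\Phi(\hat x)-\tfrac12\epsilon^2-\epsilon d-\tfrac12d^2.$$
Hence $d\le2\epsilon$ and $\|\nabla_xF(\bar x,\bar y)\|\le4\epsilon$.

For all $y\in\mathcal Y$ in lockstep, start at $\hat x$ and iterate $x\leftarrow\hat x-v(y)/2$ for $\lceil\log_2\kappa\rceil$ steps. Each step uses a fresh table of accuracy $\epsilon/\kappa$ at the current $x$. For the grid point nearest to $\bar y$,
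$$\|x^+-\bar x\|\le\tfrac12(\|x-\bar x\|+\iota+\epsilon/\kappa).$$
Its last iterate is therefore within $O(\epsilon/\kappa)$ of $\bar x$, and it satisfies $\|\nabla_xF\|+\kappa\|\nabla_yF\|=O(\epsilon)$.

Score the $M$ final pairs by $\|v\|+\kappa\|w\|$ at the same accuracy, and return the best. By (1), it is $O(\epsilon)$-stationary. This stage takes $O(\log2\kappa)$ rounds and $\tilde O(q\kappa^2/\nu\epsilon^2)$ samples per worker. Rescale $\epsilon$ and $\beta$ by constants to finish. ∎

## C. Appendix: Ratchet-FedDS

**Proof of Theorem 3.8.**

**Step I. Estimates and cost.** Use tables of accuracy $r/2$ with $\mathcal Y=\{0,1\}$. Set $P_t=v(0)$ and $Q_t=v(1)-v(0)$.

The table at time $0$ is fresh. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$. Transfer from time $t-2^j$ if $2^jr\le1$, and build fresh otherwise. Each table results from $O(\log T)$ successive builds, so it suffices to take $e$ of order $r/\log T$.

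The sum in Step III of Appendix B.2 now gives $\tilde O(T/\nu r)$ samples per worker. Since $T=O(r^{-2})$, this is $\tilde O((\epsilon^{-3}+\delta^{-3/2})/\nu)$. The bisection uses $O(\log T)$ fresh tables of accuracy $\delta$, and estimates $B(x_t)$ by $w(0)+R'(0)$. It costs $\tilde O(1/\nu\delta^2)$.

There are $O(T)$ rounds. Each sample is evaluated at no more than two inputs and two dual values. From now on, assume that all builds succeed.

**Step II. A decreasing potential.** Put $E_t=B(x_t)-z_t$ and $V_t=A(x_t)+\varphi(z_t)$. As in (2), the linear predictions of $A(x_t+s_t)$ and $B(x_t+s_t)$ have error at most $\frac32r^2$.

The subproblem is convex, and its gradient at $s_t$ is $P_t+y_tQ_t$. Optimality gives $\langle P_t+y_tQ_t,s_t\rangle=-r\|P_t+y_tQ_t\|$. By convexity, its optimal value is at most $\varphi(z_t)-r\|P_t+y_tQ_t\|$. Since $\varphi$ is $1$-Lipschitz, we obtain
$$\text{move:}\quad V_{t+1}-V_t\le-r\epsilon+\tfrac72r^2,\qquad\tfrac12r^2\le E_{t+1}-E_t\le\tfrac72r^2;$$
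$$\text{raise:}\quad V_{t+1}-V_t\le r^2,\qquad E_{t+1}-E_t=-r^2.$$
As $\epsilon\ge12r$, the potential $V_t+2E_t$ decreases by at least $r^2$ at every step.

**Step III. A sign change.** Every maximizer $y^*$ satisfies $B(x)=R'(y^*)\in I$. Hence $0\le E_0\le|I|$. Also $|V_t-\Phi(x_t)|\le|E_t|$. If $E_T\ge0$, then
$$\inf\Phi\le V_T+2E_T\le\Phi(x_0)+3|I|-Tr^2<\inf\Phi.$$
So $E_T<0$. The bisection therefore ends with a time $t_0$ such that $E_{t_0}\ge-\delta$ and $E_{t_0+\tau}\le\delta$.

**Step IV. Stationarity.** The final window contains a raise, since $\tau$ moves would increase $E$ by at least $\frac52\delta$. Each step decreases $E$ by at most $r^2$, and $\tau r^2\le6\delta$. Thus $|E_t|\le7\delta$ throughout the window.

At a raise step, $\|\nabla_xF(x_t+s_t,y_t)\|\le\epsilon+4r\le2\epsilon$. The number $R'(y_t)$ is the projection of $z_t+\langle Q_t,s_t\rangle$ onto $I$, and $I$ contains $B(x_t+s_t)$. Therefore
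$$|\nabla_yF(x_t+s_t,y_t)|=|B(x_t+s_t)-R'(y_t)|\le|E_t|+\tfrac32r^2\le8\delta.\qquad∎$$

## D. Appendix: Lower Bounds

We prove Theorem 4.1 with one random inner level, taking any other levels to be identities. All instances start at the origin, and the outer function is deterministic.

### D.1. The Conditioning Terms

Let $\phi_b(u)=\max_{\|w\|\le b}\{\langle w,u\rangle-\|w\|^2/2\}$ be the Huber function. Its gradient is the projection $\Pi_b$ onto the ball of radius $b$.

Take $f(u,y)=\phi_1(u+y)-(1+\mu)y^2/2$, which is $\mu$-strongly concave in $y$. Take $g(x;\xi)=x+\xi$ with $\xi\sim\mathcal N(\pm\epsilon/\kappa,1)$. Exchanging the maxima over $w$ and $y$ gives $\Phi'(x)=\Pi_1((1+\kappa)(x\pm\epsilon/\kappa))$. The two instances have disjoint sets of $\epsilon$-stationary points. Distinguishing the two Gaussians requires $\Omega(\kappa^2/\epsilon^2)$ samples.

For the AUC form, take $f=uy-y^2/2$ and $g(x;\xi)=\xi\sim\mathcal N(\pm2\delta,1)$. The same argument gives $\Omega(\delta^{-2})$.

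### D.2. The Term $\epsilon^{-3}$

We follow the chain method of Carmon et al. (2020) and Arjevani et al. (2023), with bounded and weakly biased noise. Peng et al. (2026) treat individually smooth finite sums.

**Construction.** Let $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^d$ and $T=\lfloor\Delta/17\epsilon\rfloor$. Draw independent uniform vectors $\theta_t\in\{\pm d^{-1/2}\}^d$, and put $\sigma_t=\langle\theta_t,x_t\rangle-\|x_t\|/2$. This function is concave and $\frac32$-Lipschitz. Where it is positive, $\|\nabla\sigma_t\|\ge\frac12$ and $\|\nabla^2\sigma_t\|\le1/(4\sigma_t)$.

Let $\psi(0)=0$. Let $\psi'$ vanish outside $[\epsilon,4]$, equal $1$ on $[2\epsilon,3]$, and be linear on the two remaining intervals. Let $\chi$ be a smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Define the gates
$$\gamma_t(x)=\chi(2-\sigma_t)\,\chi\Big(1-\sum_{j<t}(3-\sigma_j)_+^2\Big).$$
Let the vectors $\xi_t\in\{\pm d^{-1/2}\}^d$ be independent, with independent coordinates and mean $8\epsilon\theta_t$. Set
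$$g(x;\xi)=\Big((x_t-\gamma_t(x)\xi_t)_{t\le T},\ -4\epsilon\sum_t\psi(\sigma_t)\Big),\qquad f(u,y)=\sum_{t\le T}\phi_\epsilon(u_t)+u_{T+1}-\frac{y^2}2.$$

If $\gamma_t\ne0$, then $\sigma_t<2$ and $\sigma_j>2$ for all $j<t$. So at most one gate is nonzero at any point. Where the sum inside $\gamma_t$ is at most $1$, it has gradient norm at most $3$ and a bounded block-diagonal Hessian. Each gate is therefore $O(1)$-Lipschitz and $O(1)$-smooth.

The other nonlinear terms in $x$ and $u$ are block-separable, $O(1)$-smooth and $O(\epsilon\sqrt T)$-Lipschitz. Finally, $\Phi(0)-\inf\Phi\le8\epsilon^2+16\epsilon T\le\Delta$. Thus Assumptions 3.1–3.3 and 3.7 hold, with $B=0$ and $\nabla_xF=\nabla\Phi$.

**Large gradients.** Suppose that $t$ is the first index with $\sigma_t\le3$. Block $t$ of $\nabla\Phi$ is
$$\Pi_\epsilon(x_t-8\epsilon\gamma_t\theta_t)-4\epsilon\psi'(\sigma_t)\nabla\sigma_t+O(\epsilon^2),$$
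where the remainder comes from differentiating the active gate.

- If $\sigma_t\ge2\epsilon$, the second term has norm at least $2\epsilon$ and the first has norm at most $\epsilon$.
- If $\sigma_t<2\epsilon$, then $\gamma_t=1$. At $c=8\epsilon\theta_t$, the value of $\sigma_t$ is $4\epsilon$. Hence $\|x_t-c\|>\epsilon$, and the first term is $\epsilon(x_t-c)/\|x_t-c\|$. By concavity, the second term has nonnegative inner product with $x_t-c$.

In both cases the norm is at least $\epsilon-O(\epsilon^2)$. So $\|\nabla\Phi\|>\epsilon/2$ unless every $\sigma_t$ exceeds $3$.

**Slow progress.** Split the first $Tn$ samples into $T$ phases of length $n=\lfloor c_0/\epsilon^2\rfloor$. Consider a modified run in which, during phase $t$, the oracle answers as if $\sigma_j\equiv0$ for all $j\ge t$.

Through the end of phase $j$, this run depends on $\theta_j$ only through the $n$ vectors $\xi_j$ of that phase. Condition on these vectors, on the data of the other blocks, and on the algorithm's random seed. The queries through phase $j$ are then fixed, and so is the output when $j=T$.

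The coordinates of $\theta_j$ remain independent. A coordinate whose observed signs sum to $U$ has posterior mean $d^{-1/2}\tanh(U\operatorname{artanh}8\epsilon)$. Since $\mathbb EU^2\le n+(8\epsilon n)^2$, the posterior mean vector $\bar\theta_j$ satisfies $\mathbb E\|\bar\theta_j\|^2\le1/32$ for a small constant $c_0$. This squared norm is an average of $d$ independent variables in $[0,1]$. So $\|\bar\theta_j\|\le1/4$ with probability $1-O(1/d)$.

For any fixed unit vector, its inner product with $\theta_j$ has posterior variance at most $1/d$. By Chebyshev's inequality, each of the fixed points above has $\sigma_j>0$ with probability $O(1/d)$. For large $d$, a union bound shows that none of these events occurs, with probability at least $0.9$.

In that case the modified run equals the true run, because $g$ does not depend on $\sigma_j$ where $\sigma_j<\epsilon$. The output then has $\sigma_T\le0$, so its gradient norm exceeds $\epsilon/2$. Some fixed choice of the $\theta_t$ therefore forces more than $Tn=\Omega(\epsilon^{-3})$ samples. Rescaling $\epsilon$ and combining with Appendix D.1 proves Theorem 4.1. ∎
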